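\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{op}[theorem]{Open Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bb}{\mathbf{b}}
\DeclareMathOperator{\dist}{dist}

\title{Lower Bounds for Paths in Shadows of Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The shadow simplex method finds a path on a polytope by projecting it onto a polygon. There are polytopes on which every such projection gives an exponentially long path. We ask whether it helps to project to a higher dimension, where the shadow offers many routes, or to use several projections. We construct simple $n$-dimensional polytopes with polynomially many facets and two vertices such that, in every projection that loses $\ell\geq 2$ dimensions, every path between them along the boundary has length at least $n^{\lfloor \ell/2\rfloor}$. Thus any unbounded loss of dimension can hide all paths of polynomial length. In fixed dimension we find the exact order of growth for every odd $\ell$. For instance, with $m$ facets, losing one dimension raises the worst case from $\Theta(m)$ to $\Theta(m^2)$, even for the best direction of projection. We also show that the shortest concatenation of $k$ planar shadow paths has worst-case length $\Theta(k(m/k)^{\lfloor n/2\rfloor})$.
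\end{abstract}

\maketitle

\section{Introduction}

The simplex method can only run in polynomial time if the vertices of a polytope are joined by paths of polynomial length. The \emph{polynomial Hirsch conjecture} asserts that they always are. One of the most successful ways to find such paths is the \textbf{shadow pivot rule} of Gass and Saaty \cite{GS}, which projects the polytope to the plane and follows the edges that land on the boundary. This rule underlies the average case analysis of Borgwardt \cite{Borgwardt}, the smoothed analysis of Spielman and Teng \cite{ST}, and the diameter bounds of Dadush and H\"ahnle \cite{DH}.

Its limitations are also well studied. Murty \cite{Murty} and Goldfarb \cite{Goldfarb} found projections that give exponentially long paths. Black \cite{Black} constructed an $n$-dimensional polytope with $4n$ facets and two vertices between which \emph{every} shadow path has length at least $2^n$. Black and Xue \cite{BX} obtained an exponential bound, with $O(n^2)$ facets, for all coherent monotone paths from the minimum to the maximum of a fixed objective.

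These results concern a single projection to the plane. A polygon offers only two routes between two vertices, so it suffices to put many vertices on each. In higher dimensions, a shadow with many vertices may still have small diameter. This suggests the question we study here: \emph{how many dimensions must a projection keep in order to contain a short path?}

Let $P\subseteq\R^n$ be an $n$-dimensional polytope. A \textbf{shadow of dimension $j$}, where $2\le j\le n$, is the image of $P$ under a surjective linear map $\pi:\R^n\to\R^j$. A point or face of $P$ is \textbf{visible} if $\pi$ maps it into the boundary of $\pi(P)$, and a path is visible if all its edges are. Shadow paths are visible in dimension $2$. A concatenation of $k$ shadow paths is visible in dimension at most $2k$, and a path of optima for a nonvanishing polynomial curve of objectives of degree $k$ is visible in dimension at most $k+1$. For $j=n$ all paths are visible, and we recover the polynomial Hirsch conjecture. Our first theorem says that all but a bounded number of dimensions must be kept.

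\begin{theorem}\label{thm:main}
For each $n\ge4$, there are a simple $n$-dimensional polytope $P$ with $O(n^5)$ facets and vertices $\bu,\bv$ of $P$ with the following property. For every $2\le \ell\le n-2$ and every shadow of dimension $n-\ell$, each visible path from $\bu$ to $\bv$ has length at least $n^{\lfloor \ell/2\rfloor}$. If $\bu$ and $\bv$ project to vertices, the same bound holds for their distance in the graph of the shadow.

More generally, for each $k\geq 1$ there is such a polytope with $O(kn^5)$ facets on which the bound holds for paths that use any edges visible in any of $k$ shadows of dimension $n-\ell$.
\end{theorem}

The bound is superpolynomial as soon as $\ell\to\infty$, however slowly. In shadows of dimension $0.99n$ it is $n^{\Omega(n)}$, although $P$ itself has diameter $n^{O(\log n)}$ by the theorem of Kalai and Kleitman \cite{KK}.

To describe the cost of losing $\ell$ dimensions more precisely, let $D_j(n,m)$ be the least $D$ such that any two vertices of a simple $n$-dimensional polytope with at most $m$ facets are joined by a path of length at most $D$ that is visible in \emph{some} shadow of dimension $j$. Let $\Delta(n,m)$ be the largest diameter of a polytope of dimension at most $n$ with at most $m$ facets.

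\begin{theorem}\label{thm:fixed}
For all $0\le\ell\le n-2$, we have $D_{n-\ell}(n,m)\le 2m^{\lfloor\ell/2\rfloor+1}\Delta(n,m)$. For fixed $n$ and $1\le \ell\le n-3$,
\[
D_{n-\ell}(n,m)=\Omega\big(m^{\lceil\ell/2\rceil+1}\big)
\qquad\text{and}\qquad
D_{n-\ell}(n,m)=O\big(m^{\lfloor\ell/2\rfloor+2}\big).
\]
In particular, $D_{n-\ell}(n,m)=\Theta(m^{(\ell+3)/2})$ when $\ell$ is odd.
\end{theorem}

For polynomially many facets, the first bound is $n^{O(\ell+\log n)}$. Hence Theorem \ref{thm:main} is optimal up to the constant in the exponent once $\ell\ge\log n$. In fixed dimension $n\geq4$, diameters are linear in $m$ by a theorem of Larman \cite{Larman}, whereas $D_{n-1}(n,m)=\Theta(m^2)$.

A second way to strengthen the shadow rule is to stay in the plane but change the projection along the way. For example, Dadush and H\"ahnle \cite{DH} concatenate three shadow paths. Let $S_k(n,m)$ be defined like $D_j(n,m)$, but for concatenations of at most $k$ shadow paths. We determine how much each additional shadow helps.

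\begin{theorem}\label{thm:restarts}
For fixed $n\ge4$, uniformly over $m\ge 2n$ and $1\le k\le m$,
\[
S_k(n,m)=\Theta\big(k\,(m/k)^{\lfloor n/2\rfloor}\big).
\]
Moreover, there is an absolute constant $C$ such that $S_k(n,Ckn^2)\ge k2^n$ for all $n\ge4$ and $k\ge1$.
\end{theorem}

The first statement interpolates between the upper bound theorem \cite{McMullen} at $k=1$ and Larman's bound at $k=m$. By the second, a method that concatenates shadow paths and always takes polynomially many steps in $m$ must sometimes use $\Omega(m/\log^2m)$ of them.

Our lower bounds build on earlier ideas. Passing from one bad shadow to all shadows, and compressing a polytope to make a lower bound robust, are ideas of Black \cite{Black}. Gluing compressed copies of one example in different positions is the strategy of Black and Xue \cite{BX}. Our starting example uses the folding mechanism of Goldfarb's cube and of the deformed products of Amenta and Ziegler \cite{AZ}. We need two further ingredients: an example in which \emph{all} edges of a high-dimensional shadow make little progress, and polynomially many positions that account for all subspaces of objectives. The positions come from Wronskians, which Guruswami and Kopparty \cite{GK} used in the same way to construct subspace designs.

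\section{Background}

We follow the terminology of \cite{Ziegler}, and $\|\cdot\|$ is the Euclidean norm. Recall that a point of a polyhedron maximizes an objective exactly when the objective lies in the cone spanned by the outer normals of the inequalities tight at that point.

Let $L\subseteq\R^n$ be the row space of $\pi$. A point or face of $P$ is visible if and only if it maximizes some nonzero objective in $L$, so we also call it \textbf{$L$-visible}. Enlarging $L$ can only make more faces visible. Thus a lower bound for visible paths in all shadows of dimension $j$ also holds in smaller dimensions.

A \textbf{visible chain} of length $T$ is a sequence of vertices $\bv_0,\dots,\bv_T$ of $P$ in which any two consecutive vertices lie in a common visible face. Every visible path is a visible chain. Every path in the graph of $\pi(P)$ lifts to a visible chain of the same length, by choosing any vertex of $P$ above each of its vertices. When several shadows are given, we call a face visible if it is visible in at least one of them.

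Suppose that $\bw$ and $\bc$ are uniquely maximized at vertices $\bu$ and $\bv$, and that the optimal face of each objective on the segment $[\bw,\bc]$ is a vertex or an edge. These faces form a \textbf{shadow path} from $\bu$ to $\bv$. It repeats no vertex, and for $n\ge2$ it is $L$-visible for any plane $L$ containing $\bw$ and $\bc$. A generic choice of $\bw$ and $\bc$ joins any two given vertices by a shadow path. Shortening the segment shows that subpaths of shadow paths are shadow paths. A shadow path of a facet is also one of $P$, as one sees by adding a large multiple of the facet's outer normal to $\bw$ and $\bc$.

We use three classical bounds. By the upper bound theorem \cite{McMullen}, an $n$-dimensional polytope with at most $m$ facets has at most $2m^{\lfloor n/2\rfloor}$ vertices. Larman's theorem \cite{Larman} gives $\Delta(n,m)\le 2^nm$, and that of Kalai and Kleitman \cite{KK} gives $\Delta(n,m)\le m^{\log_2n+2}$.

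\section{Long Paths in Every Shadow}

The proof has two parts. We first build a polytope with one shadow in which every edge makes very little progress along a fixed axis. We then compress many copies of it in different directions and place them one after another along that axis. An arbitrary projection sees almost all of the copies as the original projection does, so a visible path must cross almost all of them slowly.

Throughout this section $d=n-1$, and points of $\R^n$ are written $(t,\bp)\in\R\times\R^d$. The \textbf{height} of a segment is the length of its projection to the first coordinate. Let $G\subseteq[0,1]\times\R^d$ be a polytope whose slices $G(t)=\{\bp:(t,\bp)\in G\}$ are $d$-dimensional for all $t\in[0,1]$, and let $1\le e\le d$. Let $V$ be the set of points $(t,\bp)\in G$ such that $\bp$ maximizes some nonzero objective in $\R^e\times\{\mathbf 0\}$ over $G(t)$. We call $G$ a \textbf{barrier of type $(e,\alpha,\beta)$}, with \textbf{silhouette} $V$, if
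\begin{itemize}
\item every segment in $V$ has height at most $1/\alpha$, and
\item every segment in $V$ that lies in an edge of $G$ has height at most $1/\beta$.
\end{itemize}

\begin{lem}\label{lem:barrier}
Let $r\ge1$ and $q\ge2$ be integers with $n-2r\ge2$. Then there is a barrier of type $(n-2r,\,q^r,\,q^{r+1}/3)$ with $O(qn)$ facets.
\end{lem}

\begin{proof}
Cut $\R$ at $1/q,\dots,(q-1)/q$ into $q$ closed intervals, which we call cells. Let $Z,H:\R\to\R$ be affine on each cell, with
\[
Z(a/q)=a \bmod 2,\qquad H(a/q)=a(q-a)\qquad(a=0,1,\dots,q).
\]
Then $Z$ has slopes $\pm q$ and maps $[0,1]$ to itself, while $H$ bends at every cut point. The second differences of the listed values are $\pm2$ for $Z$ and $-2$ for $H$. Hence $H$ and $H\pm Z$ are concave. They are also $q^2$-Lipschitz. Put $\Gamma=(q^2-H)/q^3$. This function is convex, positive, $(1/q)$-Lipschitz, and at most $1/q$ on $[0,1]$.

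Let $e=n-2r$, and name the coordinates of $\R^d$ as $x_1,\dots,x_e,y_1,\dots,y_r,z_1,\dots,z_{r-1}$. Write
\[
z_0=t,\qquad M=(r+1)q^{r+2}+1,\qquad h=2+\sum_{i=1}^rM^{r+1-i}y_i.
\]
Define $G$ by $0\le t\le1$ and
\begin{gather}
y_i+|z_i-Z(z_{i-1})|\le H(z_{i-1})\quad(1\le i<r),\qquad y_r\le H(z_{r-1}),\label{eq:fold}\\
|x_1|\le h+(H+Z)(z_{r-1}),\qquad |x_2|\le h+(H-Z)(z_{r-1}),\qquad |x_i|\le h\quad(3\le i\le e),\label{eq:box}\\
X_1+X_2\le 2h+2y_r-\Gamma\Big(\frac{X_1-X_2}{2}\Big)\qquad\text{for all four choices }X_1=\pm x_1,\ X_2=\pm x_2.\label{eq:bevel}
\end{gather}
Each of $H$, $H\pm Z$ and $-\Gamma$ is the minimum of its at most $q$ affine pieces. So these conditions amount to $O(qn)$ linear inequalities.

For fixed $t$, define the \emph{extreme values} $z_0^*=t$, $z_i^*=Z(z_{i-1}^*)$ and $y_i^*=H(z_{i-1}^*)$, and let $h^*$ be the resulting value of $h$. For a solution of \eqref{eq:fold}, put $\sigma_i=H(z_{i-1})-y_i\ge0$ and $\sigma=\sum_i\sigma_i$. Since $|z_i-z_i^*|\le\sigma_i+q|z_{i-1}-z^*_{i-1}|$, we have
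\[
|z_i-z_i^*|\le q^r(\sigma_1+\dots+\sigma_i),\qquad
y_i-y_i^*\le-\sigma_i+q^{r+2}(\sigma_1+\dots+\sigma_{i-1}).
\]
It follows that
\[
h-h^*\le-\sum_{i=1}^rM^{r-i}(M-rq^{r+2})\sigma_i\le-(q^{r+2}+1)\sigma.
\]
The terms $(H\pm Z)(z_{r-1})$ and $y_r$ exceed their values at $(y^*,z^*)$ by at most $q^{r+2}\sigma$. Therefore \emph{replacing $(y,z)$ by $(y^*,z^*)$ increases each right-hand side in \eqref{eq:box} and \eqref{eq:bevel} by at least $\sigma$.}

The right-hand sides in \eqref{eq:box} are nonnegative on $G$. Thus $\sigma$ is bounded on $G$, and so are all coordinates. At $x=\mathbf0$ and $(y,z)=(y^*,z^*)$, the inequalities \eqref{eq:box} and \eqref{eq:bevel} are strict because $h^*\ge2$. Lowering every $y_i$ slightly makes \eqref{eq:fold} strict as well. Hence $G$ is a polytope with $d$-dimensional slices.

If $\sigma>0$ at a point of $G$, then after passing to $(y^*,z^*)$ we may move $x$ slightly in any direction. Such a point is not in the silhouette $V$. Therefore $(y,z)=(y^*,z^*)$ on $V$.

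Let $I\subseteq V$ be a segment of positive height, so that all coordinates are affine functions of $t$ on $I$. Since $y_i=H(z_{i-1})$ is affine on $I$ and $H$ bends at every cut point, each $z_{i-1}$ stays in one cell. By induction, $Z(z_{r-1})$ is affine in $t$ with slope $\pm q^r$. Its values lie in $[0,1]$, so $I$ has height at most $q^{-r}$.

Now suppose also that $I$ lies in an edge of $G$. For a choice of signs in \eqref{eq:bevel}, write $\zeta=(X_1-X_2)/2$ and
\[
g_1=h+(H+Z)(z_{r-1})-X_1\ge0,\qquad g_2=h+(H-Z)(z_{r-1})-X_2\ge0.
\]
Then $g_1-g_2=2(Z(z_{r-1})-\zeta)$. When $y_r=H(z_{r-1})$, condition \eqref{eq:bevel} reads $g_1+g_2\ge\Gamma(\zeta)$.

The midpoint of $I$ is a vertex of its slice. So its coordinates $(x_1,x_2)$ form a vertex of the polygon obtained by fixing all other coordinates. This polygon is the rectangle \eqref{eq:box} cut by \eqref{eq:bevel}. It contains no corner of the rectangle, since at a corner $g_1=g_2=0$ for some choice of signs. Hence one of the linear inequalities making up \eqref{eq:bevel} is tight at the midpoint, and therefore on all of $I$. For the corresponding signs, $\zeta$ stays in one cell and $g_1+g_2=\Gamma(\zeta)$ on $I$. With $\delta=|Z(z_{r-1})-\zeta|$, we obtain
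\[
2\delta=|g_1-g_2|\le\Gamma(\zeta)\le(1+\delta)/q,
\]
so $\delta\le1/q$. Thus $Z(z_{r-1})\in[0,1]$ stays within $1/q$ of one cell, and it varies by at most $3/q$. Its slope is $\pm q^r$, so $I$ has height at most $3q^{-r-1}$.
\end{proof}

A barrier is defined in terms of one subspace of objectives. The next lemma shows that nearby objectives see nothing more.

\begin{lem}\label{lem:stable}
For each barrier $G$ there is $\tau>0$ with the following property. Let $\bw=(\bw',\bw'')\in\R^e\times\R^{d-e}$ be nonzero with $\|\bw''\|\le\tau\|\bw'\|$. If $\bp$ maximizes $\bw$ over $G(t)$, then $(t,\bp)$ lies in the silhouette.
\end{lem}

\begin{proof}
Write $G(t)=\{\bp:A\bp\le\bb+t\bb'\}$. Subsets of the rows of $A$ span finitely many closed cones. Consider those that meet $\R^e\times\{\mathbf0\}$ only at the origin. By compactness, there is $\tau>0$ such that $\|\bw''\|>\tau\|\bw'\|$ for all their nonzero vectors. For $\bw$ and $\bp$ as in the statement, the cone of the rows tight at $\bp$ contains $\bw$. It must therefore contain a nonzero vector of $\R^e\times\{\mathbf 0\}$.
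\end{proof}

Next we choose the directions of compression. Identify $\R^d$ with the space of polynomials of degree less than $d$. For an integer $i$, let $J_i:\R^d\to\R^d$ send a polynomial to its derivatives of orders $0,\dots,d-1$ at the point $i$. This map is invertible. Let $J_i^e$ consist of its first $e$ coordinates.

\begin{lem}\label{lem:wronski}
For each $N$ there is $\eta\in(0,1]$ with the following property. For every $1\le e\le d$ and every $e$-dimensional subspace $W\subseteq\R^d$, all but at most $e(d-e)$ indices $i\in\{1,\dots,N\}$ satisfy
\[
\|J_i^e\bw\|\ge\eta\|\bw\|\qquad\text{for all $\bw$ with }\dist(\bw,W)\le\eta\|\bw\|.
\]
\end{lem}

\begin{proof}
It suffices to treat one value of $e$, and we may assume $N>e(d-e)$. Let $\mu_i(W)$ be the minimum of $\|J_i^e\bw\|$ over unit vectors $\bw\in W$. Choose a basis of $W$ consisting of monic polynomials of degrees $d_1<\dots<d_e<d$. Then $\mu_i(W)=0$ exactly when the Wronskian of this basis vanishes at $i$. The Wronskian has leading coefficient $\prod_{a<b}(d_b-d_a)\ne0$ and degree $\sum_ad_a-\binom e2\le e(d-e)$.

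Hence the $(e(d-e)+1)$-st smallest of $\mu_1(W),\dots,\mu_N(W)$ is positive. It is a continuous function on the compact Grassmannian, so it is at least some $\eta_0>0$ for all $W$. If $\mu_i(W)\ge\eta_0$ and $\dist(\bw,W)\le\eta\|\bw\|$, then
\[
\|J_i^e\bw\|\ge\big(\eta_0(1-\eta)-\eta\|J_i\|\big)\|\bw\|.
\]
For small enough $\eta$, this is at least $\eta\|\bw\|$ for every $i\le N$.
\end{proof}

We can now pass from one shadow to all shadows. We allow several barriers at once, so that a single polytope handles every dimension.

\begin{theorem}\label{thm:transfer}
Let $k\ge1$, and let $\mathcal G$ be a finite set of barriers, where $G\in\mathcal G$ has type $(e_G,\alpha_G,\beta_G)$ and $m_G$ facets. There is a simple $n$-dimensional polytope $P$ with at most
\[
2+k\sum_{G\in\mathcal G}\big(e_G(d-e_G)+2\big)m_G
\]
facets and with vertices $\bu,\bv$ that satisfy the following. For each $G\in\mathcal G$ and any $k$ shadows of dimension at most $e_G+1$, every visible chain from $\bu$ to $\bv$ has length at least $k(\alpha_G/3-2)$, and every visible path from $\bu$ to $\bv$ has length at least $k(\beta_G/3-2)$.
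\end{theorem}

\begin{proof}
Let $G_1,\dots,G_N$ be a list containing each $G\in\mathcal G$ exactly $k(e_G(d-e_G)+2)$ times. Write $e_i$ and $V_i$ for the parameter $e$ and the silhouette of $G_i$. Translating the slices by an affine function of $t$ preserves the type. We may therefore assume that the origin is interior to $G_i(0)$ and $G_i(1)$.

\emph{Step 1: Compressing.} Take $\eta$ from Lemma \ref{lem:wronski}, and take $\tau$ satisfying Lemma \ref{lem:stable} for every $G_i$. Let $E_i$ be the diagonal map that fixes the first $e_i$ coordinates and multiplies the others by $\tau\eta/\|J_i\|$. Put
\[
T_i=(E_iJ_i)^{\intercal},\qquad K_i(t)=T_i\,G_i(t).
\]
A point $\bp$ maximizes $\bw$ over $K_i(t)$ exactly when $T_i^{-1}\bp$ maximizes $E_iJ_i\bw$ over $G_i(t)$. So Lemma \ref{lem:stable} gives
\begin{equation}\label{eq:sees}
\|J_i^{e_i}\bw\|\ge\eta\|\bw\|>0\ \text{ and }\ \bp\text{ maximizes $\bw$ over }K_i(t)
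\quad\Longrightarrow\quad(t,T_i^{-1}\bp)\in V_i.
\end{equation}
By convexity there is $\rho\ge1$ such that every $K_i(t)$ contains the ball of radius $1/\rho$ about the origin and lies in the ball of radius $\rho$.

\emph{Step 2: Gluing.} Let $R=24\rho^2/\eta$. For $s\ge0$, put $a_i(s)=R^i+R^{-i}s$ and $t_i(s)=R^{-i}s/a_i(s)\in[0,1)$. Define
\[
Q=\big\{(s,\bp):0\le s\le R^{2N+1},\ \ \bp\in a_i(s)K_i(t_i(s))\text{ for }i=1,\dots,N\big\}.
\]
If $K_i(t)=\{\bp:A\bp\le\bb+t\bb'\}$, then the $i$th condition reads $A\bp\le a_i(s)\bb+R^{-i}s\,\bb'$, which is linear in $(s,\bp)$. Thus $Q$ is an $n$-dimensional polytope described by at most the stated number of inequalities.

For $s=\lambda R^{2i}$ we have
\begin{equation}\label{eq:scales}
a_i(s)=(1+\lambda)R^i,\qquad t_i(s)=\frac{\lambda}{1+\lambda},\qquad
a_{i'}(s)\ge\min(1,\lambda)R^{i+1}\quad(i'\ne i).
\end{equation}
Let the \emph{window} $Q_i$ be the part of $Q$ with $1/2\le\lambda\le2$. The windows are pairwise disjoint. On $Q_i$ we have $a_{i'}/a_i\ge R/6\ge\rho^2$ for $i'\neq i$, so the $i$th condition implies all the others. Consequently
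\[
\Phi_i(s,\bp)=\big(t_i(s),\,T_i^{-1}\bp/a_i(s)\big)
\]
is a projective isomorphism from $Q_i$ onto $G_i\cap\{1/3\le t\le2/3\}$. It maps segments to segments. A segment of positive height in $Q_i$ that lies in an edge of $Q$ is mapped into an edge of $G_i$.

\emph{Step 3: Few windows are exceptional.} Let $L$ be a subspace of dimension $e+1$. Call an index $i$ with $e_i=e$ \emph{exceptional} if $\Phi_i$ maps some $L$-visible point of $Q$ in $Q_i$ to a point outside $V_i$. We claim that at most $e(d-e)+1$ indices are exceptional.

Suppose that $(s,\bp)\in Q_i$ maximizes a nonzero objective $(\gamma,\bw)$ over $Q$. Note that $\bw^\intercal\bp\le3\rho R^i\|\bw\|$. Comparison with the point $(0,\mathbf0)\in Q$ gives $-\gamma s\le3\rho R^i\|\bw\|$. By \eqref{eq:scales}, the slice of $Q$ at $s'=4\rho^2R^{2i}>s$ contains the ball of radius $4\rho R^i$. Comparison with that ball gives $-\gamma(s'-s)\ge\rho R^i\|\bw\|$. Together these yield
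\begin{equation}\label{eq:slope}
\frac{\|\bw\|}{4\rho R^i}\le-\gamma\le\frac{6\rho\|\bw\|}{R^i}.
\end{equation}
In particular, both $\gamma$ and $\bw$ are nonzero.

We may assume that some window contains an $L$-visible point, and we let $Q_{i_0}$ be the first. By \eqref{eq:slope}, $L$ contains a vector with nonzero first coordinate. Hence $W=\{\bw:(0,\bw)\in L\}$ has dimension $e$, and there is $(1,\bw_1)\in L$ with $\bw_1\perp W$. Every $(\gamma,\bw)\in L$ satisfies
\[
|\gamma|\,\|\bw_1\|=\dist(\bw,W)\le\|\bw\|.
\]
The lower bound in \eqref{eq:slope}, applied in $Q_{i_0}$, now shows that $\|\bw_1\|\le4\rho R^{i_0}$. Suppose a nonzero $(\gamma,\bw)\in L$ is maximized at $(s,\bp)\in Q_i$ with $i>i_0$. The upper bound in \eqref{eq:slope} gives
\[
\dist(\bw,W)\le24\rho^2R^{i_0-i}\|\bw\|\le\eta\|\bw\|.
\]
Moreover, $\bp/a_i(s)$ maximizes $\bw$ over $K_i(t_i(s))$. By \eqref{eq:sees}, an exceptional index is therefore either $i_0$ or one of the at most $e(d-e)$ indices excluded for $W$ in Lemma \ref{lem:wronski}. This proves the claim.

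\emph{Step 4: Making the polytope simple.} Increase the right-hand sides in the description of $Q$ by small generic amounts. The result is a simple polytope $P$, each of whose feasible bases is also feasible for $Q$. Send each vertex of $P$ to the vertex of $Q$ with the same basis. If a vertex maximizes an objective over $P$, its image maximizes that objective over $Q$. Adjacent vertices share $n-1$ linearly independent tight inequalities, so their images are equal or adjacent. Let $\bu$ and $\bv$ be vertices of $P$ that minimize and maximize $s$.

\emph{Step 5: Counting.} Fix $G\in\mathcal G$ of type $(e,\alpha,\beta)$ and $k$ shadows. Enlarge their row spaces to subspaces $L_1,\dots,L_k$ of dimension $e+1$. By Step 4, a visible chain from $\bu$ to $\bv$ gives a polygonal curve in $Q$ from $s=0$ to $s=R^{2N+1}$, with one segment for each step. Each segment is visible for one of $L_1,\dots,L_k$.

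By Step 3, at least $k$ of the $k(e(d-e)+2)$ indices carrying $G$ are exceptional for none of these subspaces. For each such $i$, the curve has a subarc in $Q_i$ joining the two ends of the window. Its image under $\Phi_i$ is a polygonal curve in $V_i$ from $t=1/3$ to $t=2/3$, so it has at least $\alpha/3$ pieces. All but at most two of them come from whole segments of the original curve. The windows are disjoint, so the chain has length at least $k(\alpha/3-2)$. If the chain is a path, each piece of positive height lies in an edge of $G_i$, and we may replace $\alpha$ by $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:transfer} to the barriers of Lemma \ref{lem:barrier} with $q=9n$ and $r=1,\dots,\lfloor n/2\rfloor-1$. Each has $O(n^2)$ facets and is used $O(kn^2)$ times, so $P$ has $O(kn^5)$ facets. Given $\ell$, take $r=\lfloor\ell/2\rfloor$. Since $n-\ell\le n-2r+1$, every visible chain from $\bu$ to $\bv$ has length at least $(9n)^r/3-2\ge n^r$. This covers both visible paths and paths in the graph of a shadow.
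\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
For the lower bound, take $r=\lceil\ell/2\rceil$. Then $n-2r\ge2$ and $n-\ell\le n-2r+1$. Lemma \ref{lem:barrier} and Theorem \ref{thm:transfer}, with $k=1$, give a polytope with $O(qn^3)$ facets on which every visible path from $\bu$ to $\bv$ has length at least $q^{r+1}/9-2$. For fixed $n$ we may take $q$ proportional to $m$.

For the upper bounds, let $\bu\neq\bv$ be vertices of a polytope $P$ with at most $m$ facets. Choose $\pi$ of rank $n-\ell$ whose row space contains an objective uniquely maximized at $\bu$ and one uniquely maximized at $\bv$. Then $\pi(\bu)$ and $\pi(\bv)$ are vertices of $\pi(P)$. Let $\Pi$ be an affine plane through them and an interior point of $\pi(P)$. The polygon $\Pi\cap\pi(P)$ is the image of $P\cap\pi^{-1}(\Pi)$, which has dimension $\ell+2$ and at most $m$ facets. So the polygon has at most $2m^{\lfloor\ell/2\rfloor+1}$ edges.

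Follow its boundary from $\pi(\bu)$ to $\pi(\bv)$. Each edge lies in a facet of $\pi(P)$, whose preimage in $P$ is a visible face. The first of these faces contains $\bu$, the last contains $\bv$, and consecutive ones intersect and hence share a vertex. Each has diameter at most $\Delta(n,m)$, which proves the first bound. Larman's theorem then gives the bound in fixed dimension.
\end{proof}

For shadows of dimension $3$, the lower bound has exponent $\lfloor n/2\rfloor$, so it is tight by the upper bound theorem. In the remaining cases with $\ell$ even, our exponents differ by one.

\begin{op}
For fixed $n$ and even $\ell$ with $2\le\ell\le n-4$, what is the order of $D_{n-\ell}(n,m)$? In the first open case, it lies between $m^2$ and $m^3$.
\end{op}

Lemmas \ref{lem:stable} and \ref{lem:wronski} use compactness, and we have not bounded the sizes of the coefficients.

\begin{op}
Does Theorem \ref{thm:main} hold for polytopes of polynomial encoding length?
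\end{op}

\section{Tight Bounds for Many Planar Shadows}

We now prove Theorem \ref{thm:restarts}. The lower bounds follow from the previous section. For the upper bound, we join any two vertices by $k$ shadow paths that each meet only $O(m/k)$ facets, and apply the upper bound theorem to each path separately. To find these paths we adapt Larman's induction \cite{Larman}, letting pieces of shadow paths serve as building blocks alongside facets.

The \textbf{breadth} of a path on a simple $n$-dimensional polytope is the number of facets it meets, minus $n$. Each step raises the breadth by at most one. If the path lies in a facet $F$, its breadth is the same in $F$ as in the whole polytope. Indeed, the facets of $F$ correspond bijectively to the other facets that meet $F$.

\begin{lem}\label{lem:narrow}
Let $b\ge1$ be an integer, and let $C_n=2(3^{n-1}-1)$. Any two vertices $\bu,\bv$ of a simple $n$-dimensional polytope with $m$ facets are joined by a concatenation of at most $1+C_nm/b$ shadow paths, each of breadth at most $b$.
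\end{lem}

\begin{proof}
We use induction on $n$, the case $n=1$ being clear. A \emph{block} is either a facet or a shadow path of breadth at most $b$. A \emph{gallery} is a sequence of blocks in which the first contains $\bu$, the last contains $\bv$, and consecutive blocks share a vertex.

We first find a gallery with at most $1+4m/b$ blocks. Cut a shadow path from $\bu$ to $\bv$ into consecutive pieces of breadth exactly $b$, except that the last may have smaller breadth. Call two pieces adjacent if they meet a common facet. Consecutive pieces are adjacent, so there is a shortest sequence of adjacent pieces from the first to the last. Suppose it has $h$ members. By minimality, no facet meets three of them, so $(h-1)b\le2m$. Inserting a common facet between successive members gives a gallery with $2h-1\le1+4m/b$ blocks.

Now let $B_1,\dots,B_T$ be a gallery with as few blocks as possible, so that $T\le1+4m/b$. A facet meeting $B_i$ and $B_{i'}$ with $i'\ge i+3$ could replace the blocks between them and shorten the gallery. Hence each facet meets at most three blocks. If $B_i$ is a facet, let $m_i$ be its own number of facets, and otherwise let $m_i=0$. Then $\sum_im_i\le3m$.

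Choose a common vertex for each pair of consecutive blocks. We cross a block that is a shadow path along a subpath, reversed if necessary. We cross a block that is a facet by induction, using at most $1+C_{n-1}m_i/b$ shadow paths. All these paths have breadth at most $b$, and their number is at most
\[
T+3C_{n-1}\frac mb\le1+(4+3C_{n-1})\frac mb=1+C_n\frac mb.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:restarts}]
Apply Lemma \ref{lem:narrow} with $b=\lceil3^nm/k\rceil$. Since $C_n<3^n$, it gives at most $k$ shadow paths. The vertices of any one of them are distinct vertices of the polyhedron defined by the at most $n+b$ facet inequalities that the path meets. One more inequality makes this polyhedron bounded without removing any vertex. Thus
\[
S_k(n,m)\le2k(n+b+1)^{\lfloor n/2\rfloor},
\]
which is $O(k(m/k)^{\lfloor n/2\rfloor})$ for fixed $n$ and $k\le m$.

For the lower bounds, apply Theorem \ref{thm:transfer} to the barrier of Lemma \ref{lem:barrier} with $r=\lfloor n/2\rfloor-1$. Here $e\in\{2,3\}$, so the barrier is used $O(kn)$ times. A concatenation of $k$ shadow paths is visible for $k$ planar shadows. Hence there is an absolute constant $C'$ such that, for all integers $q\ge2$,
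\[
S_k(n,C'qkn^2)\ge k\big(q^{\lfloor n/2\rfloor}/9-2\big).
\]
Taking $q=25$ gives $S_k(n,25C'kn^2)\ge k2^n$.

Finally, fix $n$. If $m/k\ge25C'n^2$, then $q=\lfloor m/(C'kn^2)\rfloor$ gives $S_k(n,m)=\Omega(k(m/k)^{\lfloor n/2\rfloor})$. Otherwise $m/k$ is bounded, and it suffices to show that $S_k(n,m)=\Omega(m)$. This holds because the product of an $(m-n+1)$-gon with an $(n-2)$-simplex is simple, has $m$ facets, and has diameter at least $(m-n)/2$.
\end{proof}

Our lower bounds do not assume monotonicity, so they apply to the simplex method for any objective uniquely maximized at $\bv$. The paths of Lemma \ref{lem:narrow}, however, need not be monotone.

\begin{op}
In fixed dimension, can the optimum of a linear program on a simple polytope always be reached from any vertex by $k$ monotone shadow paths of total length $O(k(m/k)^{\lfloor n/2\rfloor})$?
\end{op}

\end{document}
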